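# The Price of the Perk: Receive Beamforming Undoes Privacy Amplification by Sampling in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—In over-the-air federated learning (AirFL), receiver noise can make the released model differentially private at no cost to training. Liang, Wen, Wu, and Xing recently bounded the resulting Rényi privacy loss by a quantity linear in the device sampling rate $r$. The usual theory of subsampling suggests that $r$ should improve to $r^2$. We show that it cannot, and determine how much improvement is possible. The norm of the receive combiner depends on which devices transmit, and a smooth non-convex loss can record the resulting noise levels in the final model. For long runs at a fixed privacy budget, we prove upper and lower bounds on the worst-case privacy loss. They have the same leading constant whenever this leak dominates. For $L$-smooth losses, learning rate $\eta$, $Q$ local steps, and $r\to0$, the earlier bound can be multiplied by $1-(1+\eta L)^{-2Q}$ and by nothing smaller, already on orthogonal channels. Under Rayleigh fading, the exponent of $r$ falls from $2$ to $1$ along an explicit curve as antennas are added. Finally, we find, up to constants, the least additional noise that restores amplification.

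## I. Introduction

Federated learning (FL) trains a shared model from updates computed on user devices [2]. In over-the-air FL (AirFL), the devices transmit simultaneously, and a base station (BS) estimates the sum of their updates with a receive combiner [3]. The noise in this estimate can provide differential privacy (DP) [4], [5].

Liang *et al.* [1] studied this effect with a trusted multi-antenna BS, smooth non-convex losses, and an attacker who sees only the final model. A fraction $r$ of the devices is sampled in each round. Their design applies a zero-forcing (ZF) combiner to the sampled devices and scales it up when the privacy constraint requires. If no scaling is needed, privacy is a *perk*. The bound on Rényi DP (RDP) [6] behind this design is proportional to $r$. In contrast, a subsampled Gaussian mechanism with large noise has RDP proportional to $r^2$ [7], [8]. Proving the same for AirFL would raise the signal-to-noise ratio (SNR) up to which the perk is available by a factor of order $1/r$.

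Amplification by sampling requires the sample to stay secret. Hasırcıoğlu and Gündüz [9] recognized this for a curious single-antenna server, and kept the received power constant to hide the transmitters. Feldman, McMillan, and Talwar [10] study the loss of amplification when batch sizes are observable, and the use of dummy contributions. In both works, the observer sees individual rounds. The attacker of [1] sees no individual round and no fading realization.

Upper bounds for the final model usually rest on privacy amplification by iteration [11], [12], [15], which was extended to non-convex losses in [13], [14]. In particular, the factor $1-\gamma^{-2}$ for $\gamma$-Lipschitz updates arises as the long-cycle limit of Kong and Ribero's upper bound for a deterministic cyclic schedule [14]. On the lower-bound side, specially designed losses can store the training history in the final model [16], [17]; see also the audits in [18]. We borrow from [17] the idea of storing each round in its own coordinate and amplifying it. That construction uses an arbitrary regularizer with a large gain, whereas ours must respect a prescribed smoothness constant. These works use a noise level that does not depend on the sample, and then composition already gives order $r^2$ when the noise is large.

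We show that the beamformer changes this conclusion. Our contributions are the following.

- We characterize the worst-case RDP of the final model through the *exposure* of a device, which measures how well the noise level predicts its participation. The upper and lower bounds differ by at most an additive term of order $r^2$.
- We show that the best possible improvement of the bound in [1] is a factor between $\zeta$ and $\zeta+4r$, where $\zeta=1-(1+\eta L)^{-2Q}$. The lower bound holds on orthogonal channels, where ZF is optimal, as soon as one device is weaker than the others.
- Under Rayleigh fading unknown to the attacker, we find the exact exponent of $r$ as a function of the number of antennas.
- For two-level channels, we find the order-optimal trade-off between added noise and privacy among all designs of bounded dynamic range. Random decoy rounds attain it, while raising a noise floor as in [1] can miss it by an unbounded factor.

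Sec. II sets up the model, and Sec. III states the two privacy bounds. Sec. IV applies them to receive beamforming, and Sec. V discusses their scope. The longer proofs are in the appendices.

*Notation*—Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. The map $\mathrm{clip}_a$ projects onto the centered ball of radius $a$. The Rényi divergence of order $\alpha>1$ is $D_\alpha(\mathbb P\|\mathbb P')=\frac1{\alpha-1}\log\mathbb E_{\mathbb P'}[(d\mathbb P/d\mathbb P')^\alpha]$. Unless stated otherwise, limits are taken as the number of rounds $T$ grows. A term $o_P(1)$ tends to zero in probability.

## II. System Model and Problem Formulation

We consider the AirFL-DP algorithm of [1], with $n$ single-antenna devices and an $m$-antenna BS.

### A. Learning Protocol

In each round $t\in\{0,\dots,T-1\}$, the BS independently draws a uniform set $\mathcal I_t$ of $k=rn$ devices, where $0<r<1$. Each selected device takes $Q$ stochastic gradient steps of size $\eta$ from the current model. It divides the model difference by $\eta$ and clips the result to norm $c$.

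*Assumption 1 (Smoothness):* Every per-sample loss has an $L$-Lipschitz gradient on $\mathbb R^d$, and $0<\eta L\le1$.

Throughout, we write
$$\gamma=(1+\eta L)^Q,\qquad \zeta=1-\gamma^{-2}.$$
Thus $\zeta\approx2\eta LQ$ for small steps.

### B. Communication Model

Let $\boldsymbol h_i$ be the channel of device $i$ in round $t$, and let $\boldsymbol w_t$ be the combiner. As in [1], the device scales its update by $1/(\boldsymbol w_t^H\boldsymbol h_i)$. A power limit $P$ per symbol then requires
$$|\boldsymbol w_t^H\boldsymbol h_i|\ge c/\sqrt{dP},\qquad i\in\mathcal I_t. \tag{1}$$
If $\boldsymbol H$ collects the active channels, the ZF combiner is
$$\boldsymbol w_{\rm ZF}=\frac{c}{\sqrt{dP}}\boldsymbol H(\boldsymbol H^H\boldsymbol H)^{-1}\boldsymbol 1. \tag{2}$$

Let $\sigma^2$ be the receiver noise power per real dimension. For a reference norm $w_{\rm ref}$, define the *noise level* and the signal strength by
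$$v_t=\|\boldsymbol w_t\|^2/w_{\rm ref}^2,\qquad \mu=c/(\sigma w_{\rm ref}).$$
We measure the model in units of $\eta\sigma w_{\rm ref}/k$ and absorb the learning rate into the loss. A local step then reads $\boldsymbol\theta\mapsto\boldsymbol\theta-\nabla F(\boldsymbol\theta)$ with an $\eta L$-smooth $F$. The global update is
$$\boldsymbol\theta_{t+1}=\Pi\Big[\boldsymbol\theta_t+\frac1k\sum_{i\in\mathcal I_t}\mathrm{clip}_{k\mu}\big(\boldsymbol U_{t,i}(\boldsymbol\theta_t)\big)+\sqrt{v_t}\,\boldsymbol\xi_t\Big]. \tag{3}$$
Here $\boldsymbol U_{t,i}$ is the displacement produced by the $Q$ local steps, and the $\boldsymbol\xi_t$ are independent standard Gaussian vectors. The map $\Pi$ projects onto a closed convex parameter domain, which may be $\mathbb R^d$.

We call $(\mathcal I_t,v_t)_{t<T}$ the *schedule*. It is independent of the data, the mini-batches, and the $\boldsymbol\xi_t$.

### C. Privacy Model

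The attacker sees only $\boldsymbol\theta_T$. Two datasets are adjacent if they differ in the data of one device $i^*$. A device without data transmits zero. The sensitivity is therefore $2c$, the value used in [1, Lemma 3.3].

Let $\epsilon'_{i^*}(\alpha)$ be the supremum of $D_\alpha$ between the two laws of $\boldsymbol\theta_T$. The supremum runs over dimensions, domains, initial points, losses satisfying Assumption 1, and datasets that differ at $i^*$. The value of $\mu$ and the law of the schedule are held fixed. For ZF, this means fixing the energy $dP$ per round. Set $\epsilon'(\alpha)=\max_i\epsilon'_i(\alpha)$.

*Assumption 2 (Long Runs at a Fixed Budget):* As $T\to\infty$, the quantities $r$, $Q$, $\eta L$, $\alpha$, and $S\triangleq\mu^2T>0$ are fixed, and $1\le v_t\le\Lambda$ for a fixed $\Lambda$. The numbers of devices and antennas and the channel law may depend on $T$.

In this notation, the bound that [1] uses for its design is
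$$\epsilon'_{\rm LWWX}=2\alpha r\mu^2\sum_{t<T}\frac1{v_t}\ \in\ \Big[\frac{2\alpha Sr}{\Lambda},\ 2\alpha Sr\Big]. \tag{4}$$
A fixed privacy target therefore leads to the scaling in Assumption 2.

*Assumption 3 (Memoryless Design):* The pairs $(\mathcal I_t,v_t)$ are independent and identically distributed.

Sec. IV-B removes the bounds on $v_t$ for Rayleigh fading, and Sec. IV-C treats designs with memory.

## III. Privacy Analysis

### A. Preliminaries

Fix $i^*$. The active set can be generated as follows. Draw a uniform set $\mathcal C_t$ of $k-1$ devices other than $i^*$, and a uniform substitute $i_t^\circ\notin\mathcal C_t\cup\{i^*\}$. Independently draw $B_t\sim\mathrm{Bernoulli}(r)$. Complete $\mathcal C_t$ with $i^*$ if $B_t=1$, and with $i_t^\circ$ otherwise.

*Definition 3.1 (Exposure):* Under Assumption 3, extend the schedule to all $t\ge0$ and let $p_t=\Pr[B_t=1\mid v_t,\mathcal C_t,i_t^\circ]$. The *exposure* and the *leakage rate* of $i^*$ are
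$$\chi=\mathbb E[p_0^2],\qquad \Psi=\mathbb E\left[\frac{p_0^2}{\sum_{s\ge0}\gamma^{-2s}v_s}\right].$$

Since $\mathbb E[p_t]=r$ and $0\le p_t\le1$, we have
$$r^2\le\chi\le r,\qquad \zeta\chi/\Lambda\le\Psi\le\zeta\chi. \tag{5}$$
The exposure is $r^2$ if the noise level is independent of the active set. It is $r$ if the noise level determines $B_t$. We also use the finite sums
$$\Sigma_t=\sum_{s=t}^{T-1}\gamma^{-2(s-t)}v_s,\qquad \Sigma_T=0.$$

The following lemma, proved in Appendix B, shows that only the mean of a weak signal matters to leading order.

*Lemma 3.1 (Nearby Gaussian Mixtures):* Let $\mathbb P_1,\mathbb P_2$ be finite mixtures of Gaussians with covariance $v\boldsymbol I_d$, where $v\ge1$. Suppose that all centers lie in one ball of radius $\varsigma\le1$, and that the means of $\mathbb P_1$ and $\mathbb P_2$ are at distance at most $a$. Then
$$D_\alpha(\mathbb P_1\|\mathbb P_2)\le\frac{\alpha a^2}{2v}+C_\alpha\varsigma^3,$$
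where $C_\alpha$ depends only on $\alpha$.

### B. Improved User-Level Privacy Guarantee

*Theorem 3.1 (Upper Bound):* Under Assumptions 1–3,
$$\epsilon'_{i^*}(\alpha)\le2\alpha S\,(\Psi+4r^2)+O(T^{-1/2}). \tag{6}$$
In particular, $\epsilon'(\alpha)\le2\alpha Sr(\zeta+4r)+O(T^{-1/2})$ for every such channel and design.

*Proof:* The argument has three steps, which Appendix C carries out.

1) **Conditioning**: We reveal the noise levels, the sets $\mathcal C_t$, and the substitutes. Round $t$ then moves the mean of the model by at most $2\mu p_t$.
2) **Spreading**: An auxiliary process cancels this displacement gradually, using the noise of later rounds.
3) **Averaging**: Lemma 3.1 gives the cost of each round, and the total cost concentrates over the schedule. ∎

*Remark 3.1 (Range of orders):* The order $\alpha$ is fixed in (6), and some such restriction is necessary. Take $T=d=v_0=1$. Let $i^*$ send a full-size update or zero, and let all other devices send zero. The divergence is
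$$D_\alpha\big((1-r)\mathcal N(0,1)+r\mathcal N(\mu,1)\,\|\,\mathcal N(0,1)\big)\ge\frac{\alpha\mu^2}{2}+\frac{\alpha\log r}{\alpha-1}.$$
For $r<1/4$ and large $\alpha$, this exceeds $2\alpha r\mu^2$. Hence (4), which [1] states for all orders, also needs a restriction. Our proofs do not use (4).

### C. A Matching Lower Bound

The proof of Theorem 3.1 gives the attacker every noise level. The next lemma shows that the final model can indeed contain all of them, together with a separate observation of every round.

Call a pair of adjacent datasets $\mathcal D^\pm$ *admissible* if each device holds one sample, its loss is $L$-smooth and $(2c/Q)$-Lipschitz in the original units, and $d$ is at most polynomial in $k$. Such losses meet the smoothness, Lipschitz, variance, and dissimilarity assumptions of [1].

*Lemma 3.2 (Recording the Noise Levels):* Let Assumption 2 hold with $k\ge T^{\Lambda+4}$. The schedule may have memory. Fix an integer $C_0\ge1$. For all large $T$, there are a cubical domain, an initial point, an admissible pair $\mathcal D^\pm$, and a decoder with the following property. Under $\mathcal D^\pm$, with probability $1-o(1)$, the decoder maps $\boldsymbol\theta_T$ to random variables $(\hat v_t,Y_t)_{t<T}$ such that:

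1) $\hat v_t\in[1,\Lambda]$ is a function of the noise levels, and $|\hat v_t-v_t|\le k^{-C_0}$.
2) Given the schedule, the $Y_t$ are independent and, uniformly in $t$ and the schedule,
$$Y_t\sim\mathcal N\big(\pm(1-1/T)\mu B_t,\ (1+o(1))\Sigma_t\big).$$

On the domain $\mathbb R^d$, the same holds with $\Sigma_t$ replaced by
$$\Sigma'_t=\Sigma_t+\sum_{s<t}(1-\eta L)^{2Q(t-1-s)}v_s .$$

*Proof:* The construction in Appendix D uses three groups of coordinates.

1) **Measuring**: Many coordinates receive only noise. Their mean square tracks the accumulated level $\sum_{s<t}v_s$. A loss can depend sharply on this quantity while having almost no curvature in these coordinates.
2) **Marking**: A second group marks the successive values of the accumulated level.
3) **Storing**: Each coordinate in the third group rests on a face of the cube until its round arrives. It then receives the update of $i^*$ and is amplified at almost the largest rate that smoothness permits. ∎

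*Theorem 3.2 (Lower Bound):* Let Assumptions 1–3 hold with $k\ge T^{\Lambda+4}$. Suppose that there are functions $\psi:[1,\Lambda]\to[0,1]$, with Lipschitz constants at most polynomial in $k$, such that
$$\mathbb E|\psi(v_0)-p_0|\to0. \tag{7}$$
Then admissible pairs on a cube give
$$\epsilon'_{i^*}(\alpha)\ge2\alpha S\max\{\Psi,\ r^2/\Lambda\}-o(1). \tag{8}$$
On $\mathbb R^d$, the same holds with $\Psi/(1+\Lambda)$ in place of $\Psi$.

*Proof:* The attacker weights $Y_t$ by an estimate of $p_t/\Sigma_t$ and sums over the rounds. Appendix E analyzes this statistic. ∎

Condition (7) says that the noise level alone predicts $B_t$ as well as it does together with $\mathcal C_t$ and $i_t^\circ$. We verify it for the channels in Secs. IV-A and IV-B.

The leading terms of (6) and (8) are always within a factor $1+4\Lambda$. Their ratio tends to one as $\Psi/r^2\to\infty$.

*Remark 3.2 ($(\epsilon,\delta)$-DP):* The lower bound comes from an ordinary hypothesis test. Let $\tau_0^2=S\max\{\Psi,r^2/\Lambda\}$. By Lemma A.2, for every fixed $\epsilon$, the smallest valid $\delta$ is at least that of the pair $\mathcal N(\pm\tau_0,1)$, up to $o(1)$.

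## IV. Receive Beamforming and the Limits of Free DP

In this section, all devices have path gain $\beta_i=1$, except for one weaker device $i^*$.

### A. Static Channels

Let $\boldsymbol h_i=\sqrt{\beta_i}\,\boldsymbol e_i$ with orthonormal $\boldsymbol e_i$, and let $\beta_{i^*}=1/(1+\Delta)$ for a fixed $\Delta>0$. The constraints (1) then concern separate coordinates. Hence ZF has the least feasible norm, namely
$$\|\boldsymbol w_{\rm ZF}\|^2=\frac{c^2}{dP}(k+\Delta B_t).$$
We take $w_{\rm ref}^2=c^2k/(dP)$, so that $v_t=1+\Delta B_t/k$.

*Corollary 4.1 (Best Possible Improvement):* For this channel with ZF and $k\ge T^6$,
$$\zeta-o(1)\ \le\ \frac{\epsilon'(\alpha)}{\epsilon'_{\rm LWWX}}\ \le\ \zeta+4r+o(1).$$

*Proof:* We may take $\Lambda=2$. Here $p_t=B_t$, so (7) holds with $\psi(v)=\min\{1,k(v-1)/\Delta\}$. Since $v_t\to1$ uniformly, $\Psi\to\zeta r$ and $\epsilon'_{\rm LWWX}\to2\alpha Sr$. Apply Theorems 3.1 and 3.2. ∎

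For example, let $Q=5$, $\eta L=0.01$, and $r=10^{-3}$. In units of $2\alpha S$, the bound (4) is $10^{-3}$, and standard subsampling would predict $10^{-6}$. The true limiting value lies between $9.4\times10^{-5}$ and $9.9\times10^{-5}$.

### B. Rayleigh Fading and the Number of Antennas

Fading randomizes the noise level and so helps to hide participation. Adding antennas hardens the channel and removes this protection.

Let $\boldsymbol h_i\sim\mathcal{CN}(\boldsymbol0,\beta_i\boldsymbol I_m)$, independently over devices and rounds, with the same gains as above. Set $\nu=m-k+1$ and $w_{\rm ref}^2=c^2k/(dP(\nu+\nu^{3/4}))$. We keep Assumption 2, except that $v_t$ is no longer bounded.

*Proposition 4.1 (Amplification Exponent):* Suppose that ZF is used, $k\ge T^6$, and
$$m\Delta^2/k^2\to2g\log(1/r)$$
for a fixed $g>0$. Then
$$\zeta\chi_g-o(1)\le\frac{\epsilon'(\alpha)}{2\alpha S}\le\zeta\chi_g+4r^2+o(1), \tag{9}$$
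where
$$\chi_g=r\,\mathbb E\Big[\frac{re^X}{1-r+re^X}\Big],\qquad X\sim\mathcal N\big(g\log\tfrac1r,\ 2g\log\tfrac1r\big).$$
As $r\to0$, we have $\chi_g=r^{\kappa(g)+o(1)}$ with
$$\kappa(g)=\begin{cases}2-2g,&0<g\le1/3,\\[2pt] (1+g)^2/(4g),&1/3\le g\le1,\\[2pt] 1,&g\ge1.\end{cases} \tag{10}$$

The proof is in Appendix F. Since $\kappa(g)<2$, the ratio of the two limiting bounds in (9) tends to one as $r\to0$. The exponent reaches $1$ at $m\approx2(k/\Delta)^2\log(1/r)$ antennas.

### C. Optimal Design

In Sec. IV-A, the two noise levels are close, so equalizing them costs little. We now suppose that the least feasible level is $\varrho^{B_t}$ for a fixed $\varrho\in(1,\Lambda]$. By (1), this happens for collinear channels $\boldsymbol h_i=\sqrt{\beta_i}\,\boldsymbol h$ with $\beta_{i^*}=1/\varrho$. It also happens for orthogonal channels with $\Delta=(\varrho-1)k$.

A *design* chooses levels $v_t\in[\varrho^{B_t},\Lambda]$, by scaling the combiner or adding isotropic Gaussian noise. It may be randomized, have memory, and know all future active sets. It has *excess* at most $\omega$ if
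$$\frac1T\sum_{t<T}(v_t-\varrho^{B_t})\le\omega+o_P(1).$$
The excess measures the increase in $\sum_t\|\boldsymbol w_t\|^2$, which is the training objective minimized in [1]. The perk corresponds to $\omega=0$.

*Proposition 4.2 (Price of Amplification):* Let Assumptions 1 and 2 hold with $k\ge T^{\Lambda+4}$. Fix $0\le\omega\le(1-r)(\varrho-1)$, and set
$$\chi_\omega=\frac{r^2}{r+\omega/(\varrho-1)}.$$
Every design with excess at most $\omega$ satisfies
$$\epsilon'(\alpha)\ge\frac{2\alpha S}{\Lambda}\max\{\zeta\chi_\omega,\ r^2\}-o(1).$$
Some memoryless design with excess at most $\omega$ satisfies
$$\epsilon'(\alpha)\le2\alpha S(\zeta\chi_\omega+4r^2)+o(1).$$

The design uses *decoy rounds*, in the spirit of the dummies of [10]. When $i^*$ is silent, the BS still uses level $\varrho$ with probability $\omega/((1-r)(\varrho-1))$, and otherwise uses level $1$. Appendix G proves both bounds.

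*Remark 4.1 (Amplification is not a perk):* Up to constants depending on $\varrho$ and $\Lambda$, the best achievable privacy loss is
$$\alpha S\,r^2\Big(1+\frac{\zeta}{r+\omega}\Big).$$
Suppose that $r\ll\zeta$. A design that leaves training unaffected then has loss of order $\alpha S\zeta r$. Reaching order $\alpha Sr^2$ requires an excess of order $\zeta$.

*Remark 4.2 (Noise floors):* The solution of [1, Proposition 4.2] raises small combiner norms to a common floor. Any fixed floor below $\varrho$ leaves $p_t=B_t$. By Theorem 3.2, its loss is at least $2\alpha S\zeta r/\varrho-o(1)$. When $r\ll\min\{\omega,\zeta\}$, decoy rounds with the same excess are better by a factor of order $\min\{\omega,\zeta\}/r$.

## V. Conclusions and Discussions

A combiner fitted to the sampled devices reveals their participation through its noise level, even when only the final model is released. We quantified this effect. As a consequence, the bound of [1] can gain the factor $1-(1+\eta L)^{-2Q}$, but it cannot in general gain another power of $r$. Fading preserves amplification only while the array is small enough, and decoy rounds restore it at an order-optimal cost.

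The results are asymptotic and concern the worst case. The lower bound uses constructed losses, polynomially many devices in $T$, and a dimension polynomial in the number of devices. Its cube is large enough that the diameter-dependent branch of [1, Proposition 3.1] is inactive. It rules out better guarantees that hold uniformly over system sizes, but it does not show that a typical neural network leaks this much. The least dimension needed for the leak remains open, as does the exact constant when $\Psi$ is comparable to $r^2$.

## Appendix A: Important Lemmas

*Lemma A.1 (Standard Facts):*

(a) Post-processing does not increase $D_\alpha$. The quantity $e^{(\alpha-1)D_\alpha}$ is jointly convex, and $D_\alpha$ is jointly lower semicontinuous under weak convergence. Also, $D_\alpha(\mathcal N(\boldsymbol a,v\boldsymbol I)\|\mathcal N(\boldsymbol0,v\boldsymbol I))=\alpha\|\boldsymbol a\|^2/(2v)$ [19].

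(b) Suppose that two processes start at the same point, and that their conditional laws at step $t$ have divergence at most $\epsilon_t$ for every common history. Then their joint laws have divergence at most $\sum_t\epsilon_t$ [6].

(c) Let $W$ be a function of $T$ independent variables, each of which can change it by at most $C$. Then $\log\mathbb E[e^{xW}]\le x\mathbb E[W]+x^2C^2T/8$ for all real $x$. In particular, $W/T=\mathbb E[W]/T+o_P(1)$ for fixed $C$ [21].

(d) Suppose that, for every test between $\mathbb P_1,\mathbb P_2$, some test between $\mathbb P_1',\mathbb P_2'$ has both error probabilities no larger. Then one Markov kernel maps $\mathbb P'_1,\mathbb P'_2$ to $\mathbb P_1,\mathbb P_2$. This is Blackwell's theorem; see [20].

*Lemma A.2 (From a Statistic to a Lower Bound):* Suppose that a function $Z$ of $\boldsymbol\theta_T$ satisfies
$$Z=\pm\tau+\xi+o_P(1)\quad\text{under }\mathcal D^\pm.$$
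Here $\tau$ is a uniformly bounded function of the schedule, and $\xi\sim\mathcal N(0,1)$ is independent of $\tau$. If $\tau\ge\tau_0-o_P(1)$ for a constant $\tau_0>0$, then the two laws of $\boldsymbol\theta_T$ satisfy $\liminf D_\alpha\ge2\alpha\tau_0^2$. Moreover, threshold tests on $Z$ asymptotically do at least as well as the optimal tests between $\mathcal N(\pm\tau_0,1)$.

*Proof:* Every subsequence has a further subsequence on which $\tau$ converges in law to some $\tau_\infty\ge\tau_0$. Then $Z$ converges in law to $\pm\tau_\infty+\xi$. Each threshold test has errors no larger on this pair than on $\mathcal N(\pm\tau_0,1)$, for which threshold tests are optimal. Apply Lemma A.1(d) and then Lemma A.1(a). ∎

*Lemma A.3 (The Other Devices):* Under Assumption 3, suppose that the law of $v_t$ given $\mathcal I_t$ depends only on whether $i^*\in\mathcal I_t$. Then every device $i\ne i^*$ has exposure at most $r^2+r/(n-1)$.

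*Proof:* Apply Definition 3.1 to $i$. Unless its substitute is $i^*$, we have $p_t=r$. The remaining event has probability $1/(n-1)$ and is independent of the participation of $i$. Since $p_t^2\le p_t$, it contributes at most $r/(n-1)$. ∎

## Appendix B: Proof of Lemma 3.1

After translating and rescaling, we may assume that $v=1$ and that all centers have norm at most $\varsigma$. Let $\|\cdot\|_q$ be the $L^q$ norm for $\boldsymbol x\sim\mathcal N(\boldsymbol0,\boldsymbol I_d)$.

Relative to this law, a component with center $\boldsymbol b$ has density $\exp(\langle\boldsymbol b,\boldsymbol x\rangle-\|\boldsymbol b\|^2/2)$. This is a function of one Gaussian variable of variance at most $\varsigma^2$. For each fixed $q\ge1$, it and its reciprocal have bounded $L^q$ norms, and it equals $1+\langle\boldsymbol b,\boldsymbol x\rangle+O(\varsigma^2)$ in $L^q$. The constants do not depend on $d$.

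Let $\varphi_i$ and $\bar{\boldsymbol b}_i$ be the relative density and the mean of $\mathbb P_i$. The Minkowski and Jensen inequalities give
$$\|\varphi_i-1-\langle\bar{\boldsymbol b}_i,\boldsymbol x\rangle\|_q=O(\varsigma^2),\qquad \|\varphi_i\|_q+\|1/\varphi_i\|_q=O(1).$$
By Taylor's theorem at $(1,1)$,
$$\varphi_1^\alpha\varphi_2^{1-\alpha}=1+\alpha(\varphi_1-1)+(1-\alpha)(\varphi_2-1)+\tfrac{\alpha(\alpha-1)}2(\varphi_1-\varphi_2)^2+\mathcal R,$$
where
$$|\mathcal R|\le C'_\alpha\big(|\varphi_1-1|+|\varphi_2-1|\big)^3\max\{\varphi_1,\varphi_2,1/\varphi_1,1/\varphi_2\}^{2\alpha+2}.$$
The linear terms have mean zero, and Hölder's inequality gives $\mathbb E|\mathcal R|=O(\varsigma^3)$. Also,
$$\mathbb E(\varphi_1-\varphi_2)^2=\|\bar{\boldsymbol b}_1-\bar{\boldsymbol b}_2\|^2+O(\varsigma^3).$$
Take expectations and use $\log(1+x)\le x$. ∎

## Appendix C: Proof of Theorem 3.1

The auxiliary process below follows the shifting method of [11], [12], [15]. All implied constants depend only on $\alpha,S,\gamma,\Lambda$.

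**Step 1: Conditioning.** Draw mini-batches in advance for every device, round, and dataset. Let $\mathcal G$ consist of these and all $(v_t,\mathcal C_t,i_t^\circ)$. Given $\mathcal G$, the $B_t$ are independent with means $p_t$.

For the first dataset, write the noiseless part of (3) before projection as $\boldsymbol A_{t,B_t}(\boldsymbol\theta_t)$. For the second dataset, the map is $\boldsymbol A_{t,B_t}+B_t\boldsymbol\delta_t$. Clipping gives, at every point,
$$\|\boldsymbol\delta_t\|\le2\mu,\qquad\|\boldsymbol A_{t,1}-\boldsymbol A_{t,0}\|\le2\mu.$$
If a local displacement is $x$-Lipschitz, one more step makes it $(x+\eta L(1+x))$-Lipschitz. Thus $\boldsymbol U_{t,i}$ is $(\gamma-1)$-Lipschitz. Since clipping is non-expansive, both $\boldsymbol A_{t,0}$ and $\boldsymbol A_{t,1}$ are $\gamma$-Lipschitz.

**Step 2: The auxiliary process.** Define the nonnegative, $\mathcal G$-measurable numbers
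$$a_t=2\mu v_t\sum_{s\le t}\gamma^{s-t}\frac{p_s}{\Sigma_s},\qquad z_t=2\mu\Sigma_t\sum_{s<t}\gamma^{s-t-1}\frac{p_s}{\Sigma_s}.$$
Then $a_t=O(\mu)$ and $z_0=z_T=0$. The identity $\Sigma_t-v_t=\gamma^{-2}\Sigma_{t+1}$ gives
$$z_{t+1}=\gamma z_t+2\mu p_t-a_t. \tag{11}$$

Let $\boldsymbol\theta_t$ be the run on the first dataset. Set $\tilde{\boldsymbol\theta}_0=\boldsymbol\theta_0$ and, using the same $B_t$ and $\boldsymbol\xi_t$, define
$$\begin{aligned}
\boldsymbol u_t&=\mathrm{clip}_{a_t}\big(\boldsymbol A_{t,B_t}(\boldsymbol\theta_t)-\boldsymbol A_{t,B_t}(\tilde{\boldsymbol\theta}_t)-p_t\boldsymbol\delta_t(\tilde{\boldsymbol\theta}_t)\big),\\
\tilde{\boldsymbol\theta}_{t+1}&=\Pi\big[\boldsymbol A_{t,B_t}(\tilde{\boldsymbol\theta}_t)+p_t\boldsymbol\delta_t(\tilde{\boldsymbol\theta}_t)+\boldsymbol u_t+\sqrt{v_t}\,\boldsymbol\xi_t\big].
\end{aligned}$$
Since $\Pi$ is non-expansive,
$$\|\boldsymbol\theta_{t+1}-\tilde{\boldsymbol\theta}_{t+1}\|\le\big(\gamma\|\boldsymbol\theta_t-\tilde{\boldsymbol\theta}_t\|+2\mu p_t-a_t\big)_+.$$
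By (11) and induction, $\|\boldsymbol\theta_t-\tilde{\boldsymbol\theta}_t\|\le z_t$. Hence $\tilde{\boldsymbol\theta}_T=\boldsymbol\theta_T$.

**Step 3: The cost of one round.** Condition also on $(B_s,\boldsymbol\xi_s)_{s<t}$. Compare the next auxiliary step with a step from $\tilde{\boldsymbol\theta}_t$ on the second dataset. Before projection, both are two-component Gaussian mixtures with centers within $O(\mu)$ of $\boldsymbol A_{t,0}(\tilde{\boldsymbol\theta}_t)$. Their means differ by the conditional mean of $\boldsymbol u_t$, whose norm is at most $a_t$. For large $T$, Lemma 3.1 bounds their divergence by
$$\frac{\alpha a_t^2}{2v_t}+O(\mu^3).$$
Given $\mathcal G$, the second law depends only on $\tilde{\boldsymbol\theta}_t$. By convexity, the same bound therefore holds when we condition only on $\mathcal G$ and the auxiliary history.

By Lemma A.1(a) and (b), the divergence of the final models given $\mathcal G$ is at most $2\alpha\mu^2W+O(T\mu^3)$, where
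$$W=\sum_t\frac{a_t^2}{4\mu^2v_t}=\sum_s\frac{p_s^2}{\Sigma_s}+2\sum_{s<s'}\gamma^{s-s'}\frac{p_sp_{s'}}{\Sigma_s}. \tag{12}$$
The last equality uses $\sum_{t\ge s'}\gamma^{s+s'-2t}v_t=\gamma^{s-s'}\Sigma_{s'}$ for $s\le s'$.

**Step 4: Averaging.** We have $\mathbb E[p_s^2/\Sigma_s]=\Psi+O(\gamma^{-2(T-s)})$. Since $\Sigma_s\ge(1-\gamma^{-2(T-s)})/\zeta$ and $\mathbb E[p_sp_{s'}]=r^2$, the cross terms with a given $s$ have expectation at most
$$2r^2\cdot\frac{\zeta}{1-\gamma^{-2(T-s)}}\cdot\frac{1-\gamma^{-(T-1-s)}}{\gamma-1}\le2r^2\,\frac{\gamma+1}{\gamma^2}\le4r^2.$$
Thus $\mathbb E[W]\le T(\Psi+4r^2)+O(1)$.

Changing $v_t$ changes $1/\Sigma_s$ by at most $\Lambda\gamma^{-2(t-s)}$ for $s\le t$, and leaves it unchanged for $s>t$. By (12), changing one pair $(p_t,v_t)$ therefore changes $W$ by $O(1)$. Joint convexity and Lemma A.1(c) now give
$$\begin{aligned}
D_\alpha&\le\frac{1}{\alpha-1}\log\mathbb E\big[e^{2\alpha(\alpha-1)\mu^2W}\big]+O(T\mu^3)\\
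&\le2\alpha\mu^2\,\mathbb E[W]+O(T\mu^4+T\mu^3).
\end{aligned}$$
Substituting $\mu^2=S/T$ proves (6). The second claim follows from (5). ∎

## Appendix D: Proof of Lemma 3.2

We work in the units of (3), with $T$ large. Set
$$h=k^{-C_0},\qquad R=\frac{k\mu}{T^2},\qquad\lambda=\Big(1-\frac1T\Big)\eta L,\qquad\tilde\mu=\Big(1-\frac1T\Big)\mu,$$
$$\tilde\gamma=(1+\lambda)^Q,\qquad M=\big\lceil\Lambda\lceil\log_\gamma T\rceil\big\rceil+2.$$
Then $\gamma^M=O(T^\Lambda)$ and $R=k\sqrt S\,T^{-5/2}$. The condition $k\ge T^{\Lambda+4}$ gives
$$\gamma^M(\mu+T\log k)=o(R). \tag{13}$$

**Step 1: Cells.** Let $V_t=\sum_{s<t}v_s$. For an offset $h_0\in[0,h)$, define cell $j$ as $[jh-h_0,(j+1)h-h_0)$, for $0\le j\le J=\lceil\Lambda T/h\rceil$. These cells cover $[0,\Lambda T]$.

With a uniform offset, each $V_t$ is within $2h/T^2$ of a cell boundary with probability $4/T^2$. We can therefore fix a deterministic offset for which
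$$\text{each of }V_0,\dots,V_T\text{ is more than }2h/T^2\text{ from every cell boundary} \tag{14}$$
with probability at least $1-4(T+1)/T^2$.

Let $j_t$ be the cell containing $V_t$. Put $b(j)=\lfloor jh\rfloor$, $b_t=b(j_t)$, and $N=b(J)=O(T)$. Since $1/h$ is an integer and $1\le v_t\le\Lambda$,
$$s\le b_{t+s}-b_t\le\Lambda s+2\qquad(s\ge0,\ t+s\le T). \tag{15}$$
In particular, both $j_t$ and $b_t$ are strictly increasing.

**Step 2: A loss for each cell.** Define $q,l:\mathbb R\to\mathbb R$ by $q(0)=l(0)=0$ and
$$\begin{aligned}
q'(y)&=\mathrm{sgn}(y)\min\{|y|,\ (2\gamma R-|y|)_+\},\\
l'(y)&=\min\Big\{1,\ \Big(1-\lambda\frac{|y|-2k\mu}{k\mu}\Big)_+\Big\}.
\end{aligned}$$
Both functions are bounded by a polynomial in $k$. We have $q(y)=y^2/2$ for $|y|\le\gamma R$, and $l(y)=y$ for $|y|\le2k\mu$.

For $\boldsymbol y=(y_0,\dots,y_N)$ and $\boldsymbol z=(z_0,\dots,z_J)$, let
$$\begin{aligned}
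\phi_j&=\frac RQ\Big[\sum_{b>b(j)}l(y_b)-l(y_{b(j)})\Big]-\frac R{2Q}\,l(z_j)-\lambda\sum_{b(j)-M\le b<b(j)}q(y_b),\\
\phi_j^\pm&=\phi_j\mp\frac{k\tilde\mu}{Q}\,l(y_{b(j)}),
\end{aligned} \tag{16}$$
where $b$ ranges over $\{0,\dots,N\}$.

Each of these functions is a sum of functions of distinct coordinates. The coefficient of each $l$ has magnitude at most $k\mu$, and $l'$ is $\lambda/(k\mu)$-Lipschitz. Since $q'$ is $1$-Lipschitz, $\phi_j$ and $\phi_j^\pm$ are $\lambda$-smooth. Moreover, at every point,
$$Q\|\nabla\phi_j\|=O(R\sqrt T)\le k\mu/T,\qquad Q\|\nabla\phi_j^\pm\|\le k\mu. \tag{17}$$

**Step 3: A single loss.** Choose smooth functions $\vartheta_j:\mathbb R\to[0,1]$, supported in the interior of cell $j$, that equal $1$ at its points at distance at least $h/T^2$ from its boundary. Their first two derivatives can be bounded by a polynomial in $k$. For $\boldsymbol x\in\mathbb R^{d_0}$, define
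$$F(\boldsymbol x,\boldsymbol y,\boldsymbol z)=\sum_{j=0}^J\vartheta_j\Big(\frac{\|\boldsymbol x\|^2}{d_0}\Big)\phi_j(\boldsymbol y,\boldsymbol z).$$
Define $F^\pm$ in the same way from $\phi_j^\pm$. In $\mathcal D^\pm$, device $i^*$ has loss $F^\pm$, and all other devices have loss $F$.

The summands have disjoint supports. On these supports, the map $\boldsymbol x\mapsto\|\boldsymbol x\|^2/d_0$ has gradient of norm $O(\sqrt{T/d_0})$ and Hessian $2\boldsymbol I/d_0$. Hence the $\boldsymbol x$-gradient of each loss, and each Hessian block involving $\boldsymbol x$, has norm at most $\mathrm{poly}(k)/\sqrt{d_0}$. The remaining Hessian block has norm at most $\lambda$. The Hessian bounds hold almost everywhere, which suffices because the gradients are locally Lipschitz.

Take $d_0$ to be a sufficiently large fixed power of $k$. Then the losses are $\eta L$-smooth, since $\eta L-\lambda=\eta L/T$. By (17), they are also $(2k\mu/Q)$-Lipschitz. In the original units these constants are $L$ and $2c/Q$, so the pair is admissible.

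The domain is $[-R,R]^d$ with $d=d_0+N+J+2$. The initial point is $\boldsymbol x=\boldsymbol0$, $\boldsymbol y=-R\boldsymbol1$, $\boldsymbol z=\boldsymbol0$.

**Step 4: The good event.** Let $\boldsymbol x_t^\circ$ be the $\boldsymbol x$-part of $\sum_{s<t}\sqrt{v_s}\,\boldsymbol\xi_s$. The good event consists of (14) and two further conditions:

- $\big|\|\boldsymbol x_t^\circ\|^2/d_0-V_t\big|\le h/T^2$ for all $t\le T$.
- Every coordinate of every $\sqrt{v_t}\,\boldsymbol\xi_t$ has magnitude at most $\log k$.

Given the schedule, $\|\boldsymbol x_t^\circ\|^2/d_0$ has mean $V_t$ and variance $2V_t^2/d_0$. By Chebyshev's inequality, the first condition fails with probability $O(T^7/(h^2d_0))$. This is $o(1)$ once the power defining $d_0$ is large enough. The second condition fails with probability at most $2Td\exp(-(\log k)^2/(2\Lambda))=o(1)$.

**Step 5: The trajectory.** Work on the good event. We claim by induction that $\boldsymbol x_t=\boldsymbol x_t^\circ$. If this holds at time $t$, then $\|\boldsymbol x_t\|^2/d_0$ lies where $\vartheta_{j_t}$ is locally equal to $1$. The $\boldsymbol x$-gradient therefore vanishes during all $Q$ local steps. The coordinates of $\boldsymbol x_{t+1}^\circ$ have magnitude at most $T\log k<R$, so they are not projected. This proves the claim.

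Consequently, the local steps of round $t$ are exactly gradient steps on $\phi_{j_t}$ or $\phi_{j_t}^\pm$. By (17), clipping is inactive. Also, every local coordinate has magnitude at most $R+k\mu\le2k\mu$, so $l$ is linear along the local steps. The coordinates of $\boldsymbol y$ and $\boldsymbol z$ thus evolve separately.

Apart from noise, $z_j$ moves only in a round with $j_t=j$, when it increases by $R/2$. Its accumulated noise is $o(R)$ by (13). Hence its final value exceeds $R/4$ exactly when $j\in\{j_0,\dots,j_{T-1}\}$.

Now fix $t<T$, and let $n_t$ be the number of rounds $s$ with $t<s<T$ and $b_s\le b_t+M$. The coordinate $y_{b_t}$ passes through four phases.

1) In each round before $t$, it starts at $-R$ and is displaced by $-R$ plus noise. Projection returns it to $-R$.
2) In round $t$, the average displacement is $R\pm\tilde\mu B_t$. Its new value is $\pm\tilde\mu B_t+\sqrt{v_t}\,\xi_{t,b_t}$, where $\xi_{s,b}$ is the $y_b$-coordinate of $\boldsymbol\xi_s$.
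3) In each of the next $n_t$ rounds, it is multiplied by $\tilde\gamma$ and then receives noise.
4) In all later rounds, it receives only noise.

By (15), $n_t\le M$. Thus (13) shows inductively that its magnitude is $o(R)$ from the end of phase 2 onward. This justifies using the quadratic part of $q$ and omitting the projection in phases 2–4. Its final value is therefore $\tilde\gamma^{n_t}Y_t$, where
$$Y_t\triangleq\pm\tilde\mu B_t+\sum_{s=t}^{T-1}\tilde\gamma^{-\min\{s-t,\,n_t\}}\sqrt{v_s}\,\xi_{s,b_t}. \tag{18}$$

**Step 6: Decoding.** The decoder reads $j_0,\dots,j_{T-1}$ from the final $\boldsymbol z$, and $j_T$ from the final $\boldsymbol x$. It sets $\hat v_t$ to the point of $[1,\Lambda]$ nearest to $h(j_{t+1}-j_t)$, which is within $h$ of $v_t$. It then computes $b_t$ and $n_t$ and recovers $Y_t$.

We define $\hat v_t$ and $Y_t$ on the whole probability space through the true cells and (18). Given the schedule, the $Y_t$ are independent Gaussians, because the $b_t$ are distinct. By (15), either $n_t=T-1-t$ or $n_t\ge\log_\gamma T$. Also, $\tilde\gamma^s=(1+o(1))\gamma^s$ uniformly for $s\le M$. Hence the terms of (18) with $s-t>n_t$ contribute $O(1/T)$ to its variance, and the corresponding terms contribute $O(1/T)$ to $\Sigma_t$. Since $\Sigma_t\ge1$, the variance is $(1+o(1))\Sigma_t$.

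**Step 7: The domain $\mathbb R^d$.** Replace the first term of $\phi_j$ in (16) by $\lambda\sum_{b>b(j)}q(y_b)$, and start at the origin. The bounds in Steps 2–4 are unchanged. In phase 1, the coordinate is now multiplied by $(1-\lambda)^Q$ in each round before receiving noise, so its magnitude stays below $T\log k$. In phase 2, its average displacement is $\pm\tilde\mu B_t$. Therefore (18) gains the conditionally independent term
$$\sum_{s<t}(1-\lambda)^{Q(t-1-s)}\sqrt{v_s}\,\xi_{s,b_t},$$
whose variance is $\Sigma_t'-\Sigma_t+o(1)$, uniformly in $t$. The rest of the argument is the same. ∎

## Appendix E: Proof of Theorem 3.2

It suffices to consider subsequences on which $\Psi$ converges. Its limit is positive by (5).

**Step 1: Weighted tests.** Use the datasets of Lemma 3.2. Let $\hat\Sigma_t$ be $\Sigma_t$ computed from the $\hat v_s$, so that $\hat\Sigma_t=(1+o(1))\Sigma_t$ uniformly. For weights $\pi_t\ge0$ that depend only on the $\hat v_s$, define
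$$Z=\frac{\sum_t\pi_tY_t}{\big(\sum_t\pi_t^2\hat\Sigma_t\big)^{1/2}},\qquad\tau=\frac{\mu\sum_t\pi_tB_t}{\big(\sum_t\pi_t^2\Sigma_t\big)^{1/2}}. \tag{19}$$
Set both to zero if all weights vanish, an event of probability $o(1)$ in our applications. The Cauchy–Schwarz inequality gives $0\le\tau\le\sqrt S$. By Lemma 3.2, $Z=\pm\tau+\xi+o_P(1)$, where $\xi$ is standard normal and independent of the schedule. This step does not use Assumption 3.

**Step 2: The term $\Psi$.** Choose $C_0$ so that $k^{-C_0}$ times the Lipschitz constant of $\psi$ tends to zero. Take $\pi_t=\psi(\hat v_t)/\hat\Sigma_t$. By (7),
$$\frac1T\sum_t\pi_tB_t=\frac1T\sum_t\frac{p_tB_t}{\Sigma_t}+o_P(1),\qquad\frac1T\sum_t\pi_t^2\Sigma_t=\frac1T\sum_t\frac{p_t^2}{\Sigma_t}+o_P(1).$$
Given all $(v_s,\mathcal C_s,i_s^\circ)$, the mean of $B_t$ is $p_t$. Hence both averages on the right have mean $\Psi+O(1/T)$. As in Appendix C, changing one of the independent triples $(B_t,p_t,v_t)$ changes each sum by $O(1)$. By Lemma A.1(c), both averages are $\Psi+o_P(1)$. Thus $\tau^2=S\Psi+o_P(1)$, and Lemma A.2 gives the first term of (8).

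On $\mathbb R^d$, keep the same weights, and use $\Sigma'_t$ and its estimate in the denominators of (19). Since $(1-\eta L)^Q\le1/\gamma$,
$$\Sigma_t'\le\Sigma_t+\Lambda/\zeta\le(1+\Lambda)\Sigma_t+\Lambda\gamma^{-2(T-t)}/\zeta.$$
It follows that $\tau^2\ge S\Psi/(1+\Lambda)-o_P(1)$.

**Step 3: The term $r^2/\Lambda$.** This step uses neither Assumption 3 nor (7). Take coordinates $(\boldsymbol x,y)\in\mathbb R^k\times\mathbb R$ and start at the origin. Give $i^*$ the loss $\mp k\mu y/Q$, and give all other devices the zero loss. On the cube $[-R,R]^{k+1}$ with $R$ as in Appendix D, projection is inactive with probability $1-o(1)$.

Without projection, and given the schedule, the final $y$ has law $\mathcal N(\pm\mu\sum_tB_t,V_T)$. The final $\boldsymbol x$ satisfies $\|\boldsymbol x\|^2/k=(1+o_P(1))V_T$. Lemma A.2 therefore applies to $Z=\sqrt k\,y/\|\boldsymbol x\|$, with
$$\tau=\frac{\mu\sum_tB_t}{\sqrt{V_T}}\ge r\sqrt{S/\Lambda}-o_P(1).$$
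This gives the second term of (8) on both domains. ∎

## Appendix F: Proof of Proposition 4.1

**Step 1: The noise level.** Given the active set, write $\boldsymbol H=\boldsymbol H_0\,\mathrm{diag}(\sqrt{\beta_i})$, where $\boldsymbol H_0$ has independent $\mathcal{CN}(0,1)$ entries. By unitary invariance, $\boldsymbol1^H(\boldsymbol H^H\boldsymbol H)^{-1}\boldsymbol1$ has the law of
$$\Big(\sum_{i\in\mathcal I_t}\beta_i^{-1}\Big)\big[(\boldsymbol H_0^H\boldsymbol H_0)^{-1}\big]_{11}.$$
The reciprocal of the last factor is the squared distance from the first column of $\boldsymbol H_0$ to the span of the others. It has law $\mathrm{Gamma}(\nu,1)$. With $\varrho=1+\Delta/k$, we obtain
$$v_t=\varrho^{B_t}\,\frac{\nu+\nu^{3/4}}{G_t},$$
where the $G_t\sim\mathrm{Gamma}(\nu,1)$ are independent of each other and of the active sets.

The log-likelihood ratio of $B_t=1$ against $B_t=0$ at level $v$ is
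$$X(v)=\nu\log\varrho-(\varrho-1)(\nu+\nu^{3/4})/v.$$
The posterior is therefore $\psi(v)=re^{X(v)}/(1-r+re^{X(v)})$. Since $\nu=\Theta(k^2)$, it is $O(k)$-Lipschitz on $[1,2]$.

Given $B_t=1$, we have $X(v_t)=\nu\log\varrho-(1-1/\varrho)G_t$. Its mean tends to $g\log(1/r)$ and its variance to $2g\log(1/r)$. By the central limit theorem, it is asymptotically normal. Hence
$$\mathbb E[\psi(v_t)^2]=r\,\mathbb E[\psi(v_t)\mid B_t=1]\to\chi_g.$$

**Step 2: Conditioning.** Let $\mathcal W$ be the event that $|G_t-\nu|\le\nu^{3/4}$ for all $t<T$. Chebyshev's inequality gives $\Pr[\mathcal W^c]\le T/\sqrt\nu\to0$. Given $\mathcal W$, the rounds are still independent and identically distributed, the active sets are still uniform, and $1\le v_t\le1+o(1)$.

In the conditioned model, the posterior equals $\psi(v_t)$ whenever $v_t$ is possible under both values of $B_t$. Since $\varrho-1=o(\nu^{-1/4})$, this is so whenever $|G_t-\nu|\le\nu^{3/4}/2$, which has probability $1-o(1)$. Thus (7) holds and $\Psi\to\zeta\chi_g$.

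Theorems 3.1 and 3.2 with $\Lambda=2$ now give (9) for $i^*$ in the conditioned model. Since $\chi_g\ge r^2$, Lemma A.3 extends the upper bound to the other devices.

**Step 3: Removing the conditioning.** An event of vanishing probability does not affect the limit laws in Lemma A.2. The lower bound therefore also holds without conditioning.

For the upper bound, given any schedule, Gaussian composition bounds the divergence by $2\alpha\mu^2\sum_t1/v_t\le2\alpha S\bar G$, where $\bar G=\sum_tG_t/(T\nu)$. By joint convexity, $\mathcal W^c$ adds at most
$$\mathbb E\big[\mathbf 1_{\mathcal W^c}\,e^{2\alpha(\alpha-1)S\bar G}\big]$$
to $e^{(\alpha-1)D_\alpha}$. For each fixed $x$, the expectation $\mathbb E[e^{x\bar G}]=(1-x/(T\nu))^{-T\nu}$ stays bounded as $T\to\infty$. The added term is therefore $o(1)$ by the Cauchy–Schwarz inequality.

**Step 4: The exponent.** For $r\le1/2$, the ratio $re^X/(1-r+re^X)$ is within a factor $2$ of $\min\{1,re^X\}$. Substitute $X=(g+2\sqrt g\,x)\log(1/r)$. Then $\chi_g$ is within a factor $2$ of
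$$r\sqrt{\frac{\log(1/r)}{\pi}}\int_{\mathbb R}r^{\,x^2+(1-g-2\sqrt g\,x)_+}\,dx.$$
By Laplace's principle,
$$\kappa(g)=1+\min_x\big\{x^2+(1-g-2\sqrt g\,x)_+\big\}.$$
The minimizer is $\sqrt g$ for $g\le1/3$, is $(1-g)/(2\sqrt g)$ for $1/3\le g\le1$, and is $0$ for $g\ge1$. Substitution gives (10). ∎

## Appendix G: Proof of Proposition 4.2

For the lower bound, use (19) with $\pi_t=\psi(\hat v_t)$, where
$$\psi(v)=\min\Big\{1,\frac{v-1}{\varrho-1}\Big\}.$$
Feasibility gives $\psi(v_t)=1$ whenever $B_t=1$. In every round,
$$\psi(v_t)^2\le B_t+\frac{v_t-\varrho^{B_t}}{\varrho-1}.$$
Therefore,
$$\frac1T\sum_t\pi_tB_t=r+o_P(1),\qquad\frac1T\sum_t\pi_t^2\le r+\frac{\omega}{\varrho-1}+o_P(1).$$
Since $\Sigma_t\le\Lambda/\zeta$, we obtain $\tau^2\ge S\zeta\chi_\omega/\Lambda-o_P(1)$. Lemma A.2 gives the first term of the bound, and Step 3 of Appendix E gives the second.

The decoy design has excess $\omega$ by the law of large numbers. It uses level $\varrho$ with probability $r_\omega=r+\omega/(\varrho-1)$. The posterior is $r/r_\omega$ at that level and zero at level $1$. Hence $i^*$ has exposure $r^2/r_\omega=\chi_\omega$. By Lemma A.3, every other device has exposure at most $r^2+o(1)\le\chi_\omega+o(1)$. Theorem 3.1 and (5) give the upper bound. ∎
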